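\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\def\En{\mathcal{E}}
\def\C{\mathcal{C}}
\def\1{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title[Equivalence and singularity of laws]{Equivalence and singularity of laws for controlled fractional neutral equations driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider an equation of Caputo order $\alpha\in(1-H,1]$ in $\R^d$ with infinite delay, Lipschitz coefficients and a distributed neutral term, driven by nondegenerate additive fractional Brownian motion of index $H>\frac12$. For every Borel state feedback $h$ of linear growth, we find the Lebesgue decomposition of the controlled law with respect to the uncontrolled one. It is governed by the Gagliardo energy of $h$ of order $\nu=(H-\frac12)/(\alpha+H-1)$. If $(\alpha+H-1)d<1$, the two laws are equivalent exactly when this energy is locally finite. In every dimension the order $\alpha=\frac12$ is critical. Above it, every Lipschitz feedback gives an equivalent law. At and below it, only constant feedbacks do; if moreover the drift is $C^1$ and the delay term is regular enough in time, one arbitrarily short trajectory determines the Jacobian of the drift along it. For the fractional heat equation on an interval, with cylindrical noise and Lipschitz $C^1$ feedback, the critical order is $\frac23$.

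\medskip
\noindent\textbf{AMS Subject Classification:} 60G22, 60G30, 60H20, 34K37, 93E12.

\section{Introduction}

A fractional Brownian motion (fBm) $B^H$ with Hurst index $H>\frac12$ is a self-similar Gaussian process with positively correlated increments. Adding a bounded drift to it may produce a singular law on a finite time interval, which cannot happen for Brownian motion.

Equations that combine this noise with a Caputo derivative are used to model subdiffusion, for instance in proteins; see Kou and Xie \cite{KX}. Li, Liu and Lu \cite{LLL} solved them for Lipschitz drifts when the order $\alpha$ exceeds $1-H$.

Systems with aftereffect call for delay and neutral terms as well. Lakhel \cite{La} considered the control system
\begin{equation}\label{eq}
\left\{\begin{aligned}
&d\big[J^{1-\alpha}\big(x(t)-g(t,x_t)-\varphi(0)+g(0,\varphi)\big)\big]\\
&\qquad=[Ax(t)+f(t,x_t)+Bu(t)]\,dt+\sigma\,dB^H(t),\qquad t\in[0,T],\\
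&x(t)=\varphi(t),\qquad t\le0,
\end{aligned}\right.
\end{equation}
where $J^{1-\alpha}$ is the Riemann--Liouville integral and $x_t=x(t+\cdot)$ is the history at time $t$. He studied exact controllability for $\frac12<\alpha<1$. His hypotheses, a compact semigroup and an invertible controllability operator, are compatible only in finite dimension (compare \cite{Tr}), and his control is computed from the future of the noise. Under a bounded nonanticipating control and nondegenerate noise, $x(T)$ has a density (Lemma \ref{one}), so no prescribed point is reached. What such a control does is to change the law of the trajectory.

We therefore take a feedback $Bu(t)=h(x(t))$ and ask how it changes the law. Does it reweight the uncontrolled trajectories, or does it produce trajectories which the noise alone never produces? The answer decides whether Girsanov's theorem is available for \eqref{eq}, and with it likelihood ratios and the weak formulation of stochastic control.

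For Brownian noise and $\alpha=1$ the criterion is $\int_0^T|h(x(t))|^2dt<\infty$ \cite[Chapter 7]{LS}. In dimension one, the zero--one law of Engelbert and Schmidt \cite{ES} turns it into a condition on $h$; see Cherny and Urusov \cite{CU}. For $H>\frac12$, the Girsanov theorem of \cite{DU,NVV} requires time regularity of $h(x(\cdot))$, and the difficulty is to express this through $h$. Sufficient conditions are known for $\alpha=1$. Nualart and Ouknine \cite{NO} assume that $h$ is H\"older of order greater than $1-\frac1{2H}$, and Mishura and Nualart \cite{MN} allow certain jumps. Han and Schied \cite{HS} give a pathwise H\"older condition. Galeati and Gerencs\'er \cite[Appendix C]{GG} discuss the limits of the method and observe singularity for integrated noises of index $H>2$. Sufficient conditions for Sobolev regularity of compositions are given in \cite{HTV}. For linear equations the laws are Gaussian, and thresholds for their equivalence are classical \cite{Ch,Hi,HR}. In that case the value $\alpha=\frac12$ is the one suggested by Hitsuda's condition $t^{\alpha-1}\in L^2(0,T)$.

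We know of no earlier necessary and sufficient condition on a nonlinear $h$, even for $\alpha=d=1$. Put
\begin{equation}\label{Lambda}
\gamma=\alpha+H-1,\qquad \nu=\frac{2H-1}{2\gamma},\qquad
\Lambda_h(y)=\int_{|z|\le1}\frac{|h(y+z)-h(y)|^2}{|z|^{d+2\nu}}\,dz .
\end{equation}
We work in $\R^d$, with $\sigma$ invertible, $f$ Lipschitz, $g$ of distributed type, and $h$ Borel of linear growth. We prove that the absolutely continuous part of the controlled law is its restriction to
$$\Big\{\int_0^T\Lambda_h(x(t))\,dt<\infty\Big\}.$$
When $\gamma d<1$, which includes $d=1$, we prove a zero--one law of Engelbert--Schmidt type. It identifies this event with the event that the path avoids the points near which $\Lambda_h$ is not integrable. Now $\nu\ge1$ exactly when $\alpha\le\frac12$, and only constants have finite energy of order $\nu\ge1$. So the restriction $\alpha>\frac12$, which in \cite{La} serves to make some integrals converge, marks a real change of behaviour. We establish this change in every dimension.

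Since the controlled process may be singular with respect to the Gaussian one, its path properties cannot be obtained by removing the drift. We remove it at two instants only, which costs very little, and condition on a time far earlier than the increment under study. Conditioning of this kind appears in the work of Matsuda and Perkowski \cite{MP}. Our estimator of the drift uses quadratic variations of second differences, as in \cite{IL}.

Section 2 contains the facts about the noise that we need. The main theorems are stated and proved in Section 3. Section 4 treats relay feedbacks, H\"older feedbacks and the fractional heat equation.

\section{Preliminaries}

Throughout, $\frac12<H<1$ and $1-H<\alpha\le1$, so that $0<\gamma<1$ and $\alpha-\gamma=1-H$. The process $B^H$ is a standard fBm in $\R^d$. We write $J^\beta y(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}y(s)ds$ and $J^0y=y$. For $0<\beta\le1$, $J^\beta$ maps bounded functions to $\beta$-H\"older functions. The constants $C,c>0$ may change from line to line. A relation $\ll$, $\sim$ or $\perp$ holds \emph{on} a set if it holds for the restrictions of the measures to that set.

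Let $K_H$ be the usual Volterra kernel of fBm. In the next lemma, (i) is in \cite{NVV}. Part (ii) combines the identity $K_H(L^2)=J^{H+1/2}(L^2)$ of \cite{DU} with the identity $J^{\beta}(L^2)=W^{\beta,2}$, $0<\beta<\frac12$, of \cite{GLY}.

\begin{lemma}\label{KH}
\begin{itemize}
\item[(i)] We have $B^H(t)=\int_0^tK_H(t,s)dV(s)$ for a Brownian motion $V$ with the same filtration as $B^H$, and
$$\int_0^ts^{\frac12-H}(t-s)^{\frac12-H}dB^H(s)=c_H\int_0^ts^{\frac12-H}dV(s),\qquad c_H>0.$$
\item[(ii)] Let $y$ be bounded and Borel on $[0,t]$. There is $\theta\in L^2(0,t)$ with $\int_0^\cdot y(s)ds=\int_0^\cdot K_H(\cdot,s)\theta(s)ds$ on $[0,t]$ if and only if
$$\iint_{[0,t]^2}|y(s)-y(s')|^2|s-s'|^{-2H}ds\,ds'<\infty.$$
Such a $\theta$ is unique.
\end{itemize}
\end{lemma}

\begin{lemma}[{\cite[Chapter III]{JS}}]\label{conv}
Let $V$ be an $(\F_t)$-Brownian motion under $P$, with finitely or countably many components, and let $Q\ll P$. There is a predictable $\theta$ with $\int_0^T|\theta|^2dt<\infty$ $Q$-a.s.\ such that $V-\int_0^\cdot\theta\,dt$ is an $(\F_t)$-Brownian motion under $Q$.
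\end{lemma}

\begin{lemma}[\cite{Br}]\label{brezis}
If $O\subset\R^n$ is open and connected, $k$ is measurable and $\iint_{O^2}|k(y)-k(z)|^2|y-z|^{-n-2}dy\,dz<\infty$, then $k$ is a.e.\ constant on $O$.
\end{lemma}

We also use the inequality $\E|\int k\,dB^H|^2\le C\|k\|_{L^{1/H}}^2$ of \cite{MMV}, and the Mandelbrot--Van Ness representation
\begin{equation}\label{MvN}
B^H(t)=\frac{\kappa}{\Gamma(H+\frac12)}\int_\R\big[(t-s)_+^{H-\frac12}-(-s)_+^{H-\frac12}\big]dW(s),
\end{equation}
where $W$ is a two-sided Brownian motion and $\kappa>0$. Let
$$G(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}dB^H(s).$$
This Gaussian process is continuous and $\gamma$-self-similar, and $J^{1-\alpha}G=B^H$. Put $c_0=\kappa/\Gamma(\gamma+\frac12)$. The semigroup property of fractional integrals gives $G=\widetilde G+\psi$, where
\begin{align*}
\widetilde G(t)&=c_0\int_\R\big[(t-s)_+^{\gamma-\frac12}-(-s)_+^{\gamma-\frac12}\big]dW(s),\\
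\psi(t)&=-\frac1{\Gamma(\alpha)}\int_{-\infty}^0\big[(t-s)^{\alpha-1}-(-s)^{\alpha-1}\big]dB^H(s).
\end{align*}
Thus $\widetilde G$ is a multiple of an fBm of index $\gamma$. The process $\psi$ depends only on $W|_{(-\infty,0]}$, is smooth on $(0,\infty)$, and satisfies $\|\psi'(t)\|_{L^2(\Omega)}\le Ct^{\gamma-1}$.

Every smooth path vanishing near $0$ has the form $c_0\int_0^t(t-s)^{\gamma-1/2}\theta(s)ds$ with $\theta$ smooth. It can therefore be added to $G$ by a Cameron--Martin shift of $W$. In particular, $G$ has full support among the continuous paths starting from $0$.

Set $k_r(s)=c_0[(s+r)^{\gamma-1/2}-s^{\gamma-1/2}]$. Then
\begin{equation}\label{kr}
\|k_r\|_{L^2(0,\infty)}\le Cr^\gamma,\qquad \|k_r\|_{L^2(a,\infty)}\le Cra^{\gamma-1},
\end{equation}
and for $t,r\ge0$
\begin{equation}\label{split}
G(t+r)-G(t)=m(t,r)+c_0\int_t^{t+r}(t+r-s)^{\gamma-\frac12}dW(s).
\end{equation}
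Here the predictable part of the increment is
$$m(t,r)=\widetilde m(t,r)+\psi(t+r)-\psi(t),\qquad \widetilde m(t,r)=\int_{-\infty}^tk_r(t-s)dW(s).$$
These Gaussian fields are locally H\"older in mean square, of order $\gamma\wedge\frac12$, so they have jointly H\"older versions. By approximation from above, \eqref{split} also holds when $t$ is a bounded stopping time.

The next lemma says that at no time is the predictable part abnormally large at all small scales.

\begin{lemma}\label{slow}
Almost surely, for every $t\in[0,T]$,
$$\liminf_{j\to\infty}\ 2^{j(1+2\gamma)}\int_{2^{-j-1}}^{2^{-j}}|m(t,r)|^2dr<\infty .$$
\end{lemma}

\begin{proof}
For $t=0$ this follows from Fatou's lemma, since $\E|m(0,r)|^2\le Cr^{2\gamma}$. For $t>0$ we have $m(t,r)-\widetilde m(t,r)=O(r)$. So it suffices to show that a.s.\ $\sup_{t\le T}R_n(t)=O(\sqrt n)$, where
$$R_n(t)^2=\int_{2^{-n}}^1|\widetilde m(t,r)|^2r^{-1-2\gamma}dr.$$
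We have $\E R_n(t)^2\le Cn$. The kernel $r^{-\gamma-1/2}k_r(s)$ is homogeneous of degree $-1$, and $\int_0^\infty|k_1(s)|s^{-1/2}ds<\infty$. Hence it defines a bounded operator on $L^2(0,\infty)$ \cite[Theorem 319]{HLP}. So $R_n(t)$ is Lipschitz in the Cameron--Martin directions of $W$, uniformly in $n$ and $t$. Gaussian concentration gives $\P(R_n(t)>\lambda\sqrt n)\le e^{-c\lambda^2n}$ for large $\lambda$.

Let $a>0$ be a H\"older exponent of $\widetilde m$. Then $|R_n(t)-R_n(t')|\le C(\omega)2^{\gamma n}|t-t'|^a$. We conclude by the Borel--Cantelli lemma on a grid of mesh $2^{-n/a}$, with $\lambda$ large.
\end{proof}

\section{Equivalence and Singularity Results}

Let $\C$ be the set of continuous paths $x:[0,T]\to\R^d$ with $x(0)=\varphi(0)$, each prolonged to negative times by the deterministic history $\varphi$. Let $(\F_t)$ be its right-continuous canonical filtration. We take $Bu(t)=h(x(t))$ in \eqref{eq} and assume the following.

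\begin{itemize}
\item[$(\mathcal H.1)$] $\frac12<H<1$ and $1-H<\alpha\le1$; $A$ and $\sigma$ are $d\times d$ matrices, and $\sigma$ is invertible.
\item[$(\mathcal H.2)$] There is a functional $\dot g$ such that $g(t,x_t)=g(0,\varphi)+\int_0^t\dot g(s,x_s)ds$ for $x\in\C$. The maps $(t,x)\mapsto f(t,x_t)$ and $(t,x)\mapsto\dot g(t,x_t)$ are Borel, are bounded along the constant path, and satisfy
$$|f(t,x_t)-f(t,y_t)|+|\dot g(t,x_t)-\dot g(t,y_t)|\le L\sup_{[0,t]}|x-y|,\qquad x,y\in\C.$$
\item[$(\mathcal H.3)$] $h:\R^d\to\R^d$ is Borel and $|h(y)|\le L(1+|y|)$.
\end{itemize}

No smallness is required. A typical neutral term is $g(t,x_t)=\int_{-\infty}^0e^{s}g_0(x(t+s))ds$, with $g_0$ Lipschitz and $\varphi$ bounded. Discrete delays are allowed in $f$, but not in $g$.

Replacing $x$ by $\sigma^{-1}x$ changes $\Lambda_h$ only by bounded factors and locally bounded terms. So we take $\sigma=I$ in the definition and proofs below. With
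$$F^0(t,x)=Ax(t)+f(t,x_t)+J^{1-\alpha}[\dot g(\cdot,x_\cdot)](t),$$
equation \eqref{eq} reads
\begin{equation}\label{mild}
x=\varphi(0)+J^\alpha\big[F^0(\cdot,x)+h(x(\cdot))\big]+G .
\end{equation}
The noise $B^H$ is recovered from the path as
$$N^h(t)=J^{1-\alpha}[x-\varphi(0)](t)-\int_0^t\big[F^0(s,x)+h(x(s))\big]ds.$$

\begin{definition}
A probability $P$ on $\C$ is a \emph{solution law} for $h$ if, under $P$, $N^h(t)=\int_0^tK_H(t,s)dV(s)$ for an $(\F_t)$-Brownian motion $V$.
\end{definition}

This is the usual notion of weak solution \cite{NO}. Solution laws exist (Remark \ref{exist}), and we do not assume that they are unique. For $h=0$, Picard iteration and Gronwall's lemma show that \eqref{mild} defines a nonanticipating homeomorphism $G\mapsto x$. So there is exactly one uncontrolled law $P^0$, and it has full support in $\C$.

In the next three theorems, $P$ is any solution law for $h$, and
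$$\A_t=\int_0^t\Lambda_h(x(s))\,ds .$$

\begin{theorem}\label{th1}
Suppose that $(\mathcal H.1)$--$(\mathcal H.3)$ hold. Then
$$P\ll P^0\ \text{ on }\{\A_T<\infty\},\qquad P\perp P^0\ \text{ on }\{\A_T=\infty\}.$$
Moreover, $P\sim P^0$ if and only if $\A_T<\infty$ almost surely under both laws.
\end{theorem}

Let $\Sigma$ be the closed set of points having no neighbourhood on which $\Lambda_h$ is integrable. If $\alpha>\frac12$, then $\nu<1$, and $y\notin\Sigma$ means that $h$ belongs to $W^{\nu,2}$ near $y$. If $\alpha\le\frac12$, then by Lemma \ref{brezis} it means that $h$ is a.e.\ constant near $y$.

\begin{theorem}\label{th2}
Suppose that $(\mathcal H.1)$--$(\mathcal H.3)$ hold and that $\gamma d<1$. Then $P\sim P^0$ on the set of paths that avoid $\Sigma$, and $P\perp P^0$ on the set of paths that meet $\Sigma$. Furthermore,
$$P\sim P^0\iff\Sigma=\emptyset,\qquad\qquad P\perp P^0\iff\varphi(0)\in\Sigma .$$
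\end{theorem}

\begin{theorem}\label{th3}
Suppose that $(\mathcal H.1)$--$(\mathcal H.3)$ hold, with $d$ arbitrary.
\begin{itemize}
\item[(i)] If $\alpha>\frac12$ and $h$ is locally Lipschitz, then $P\sim P^0$.
\item[(ii)] Let $\alpha\le\frac12$. If $h$ is a.e.\ constant, then $P\sim P^0$. Otherwise neither law is absolutely continuous with respect to the other.
\item[(iii)] Let $\alpha\le\frac12$ and $h\in C^1$. Assume that $t\mapsto f(t,x_t)$ is H\"older of some order greater than $\gamma$ for each $x\in\C$. Then the function $t\mapsto A+Dh(x(t))$ on $[0,T]$ is $P$-a.s.\ equal to a measurable functional of the path $x$ which depends only on $\alpha$, $H$ and $\sigma$.
\end{itemize}
\end{theorem}

For $d=1$, part (iii) gives the drift $Ay+h(y)$, up to an additive constant, on the whole interval visited by the path. By (i), no such functional exists when $\alpha>\frac12$.

\subsection*{Processes with bounded drift}
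Given a solution law, put $B^H=N^h$. On an extension of the space, construct $W$ satisfying \eqref{MvN} and conditionally independent of $x$ given $B^H|_{[0,T]}$. As $V$ is an $(\F_t)$-Brownian motion, $x|_{[0,t]}$ is conditionally independent of $B^H|_{[0,T]}$, and hence of $W$, given $B^H|_{[0,t]}$. The last path is a function of $W|_{(-\infty,t]}$. So $W$ is a Brownian motion for the usual augmentation $(\G_t)_{t\ge0}$ of the filtration generated by $W|_{(-\infty,t]}$ and $x|_{[0,t\wedge T]}$.

We call $x$ a \emph{process with bounded drift} if
$$x=\varphi(0)+J^\alpha F+G\quad\text{on }[0,\infty),$$
where $F$ is $(\G_t)$-progressive and $|F|\le M$. If we replace the drift $F$ of a solution by $F\1_{\{|F|\le M\}}\1_{[0,T]}$, we obtain such a process $x^M$. It equals $x$ on $[0,T]$ on events which increase to the whole space as $M\to\infty$. Almost sure statements may therefore be proved for processes with bounded drift. Constants below may depend on $M$.

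Let $p_r$ be the centred Gaussian density with covariance $\frac{c_0^2}{2\gamma}r^{2\gamma}I$.

\begin{lemma}\label{one}
Let $x$ have bounded drift and let $\tau$ be a bounded stopping time. There is $r_1>0$, independent of $\tau$, such that for $r\le r_1$ and Borel $\chi\ge0$ with $p_r*\chi$ bounded,
\begin{equation}\label{one1}
\big|\E[\chi(x(\tau+r))\mid\G_\tau]-p_r*\chi(\mu)\big|\le Cr^{1-H}\|p_r*\chi\|_\infty .
\end{equation}
Here $\mu$ is $\G_\tau$-measurable and $|\mu-x(\tau)-m(\tau,r)|\le Cr^\alpha$. In particular $x(\tau+r)$ has a conditional density $q$, and
\begin{equation}\label{one2}
\|q-p_r(\cdot-\mu)\|_\infty\le Cr^{1-H-\gamma d}\quad(r\le r_1),\qquad \|q\|_\infty\le Cr^{-\gamma d}\quad(r\le T+1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{split}, $x(\tau+r)=\mu+Y_r$ with $\mu$ as stated and
$$Y_t=\int_0^ta(s)ds+c_0\int_0^t(r-s)^{\gamma-\frac12}dW(\tau+s),\qquad |a(s)|\le\frac{M(r-s)^{\alpha-1}}{\Gamma(\alpha)}.$$
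We work under $\P(\cdot\mid D)$ for an arbitrary $D\in\G_\tau$ of positive probability. First let $\chi\ge0$ be smooth and bounded, with bounded derivatives. Let $S<\infty$ be the supremum of $\E\chi(y+Y_r)$ over all $y\in\R^d$ and all progressive $a$ obeying the bound above.

Let $\Pi_v$ denote convolution with $N(0,vI)$, and put $v(s)=\frac{c_0^2}{2\gamma}(r-s)^{2\gamma}$. It\^o's formula gives
$$\E\chi(y+Y_r)-p_r*\chi(y)=\int_0^r\E\big[a(s)\cdot\nabla\Pi_{v(s)}\chi(y+Y_s)\big]ds.$$
We have $|\nabla\Pi_v\chi|\le Cv^{-1/2}\Pi_{2v}\chi$. If $Y'$ is obtained by switching $a$ off after time $s$, then
$$\E\,\Pi_{2v(s)}\chi(y+Y_s)=\E\,\Pi_{v(s)}\chi(y+Y'_r)\le S.$$
Therefore
$$|\E\chi(y+Y_r)-p_r*\chi(y)|\le CS\int_0^r(r-s)^{\alpha-1-\gamma}ds= CSr^{1-H}.$$
For small $r$ this implies $S\le2\|p_r*\chi\|_\infty$. As $D$ and $y$ are arbitrary, \eqref{one1} follows for such $\chi$.

Since $\|p_r*\chi\|_\infty\le Cr^{-\gamma d}\|\chi\|_{L^1}$, a countable family of test functions gives \eqref{one2} for $r\le r_1$. For larger $r$, condition first on $\G_{\tau+r-r_1}$. Finally, mollification and monotone convergence extend \eqref{one1} to Borel $\chi$.
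\end{proof}

\begin{remark}\label{exist}
A solution law exists under $(\mathcal H.1)$--$(\mathcal H.3)$. Let $x^n$ solve \eqref{mild} for mollifications $h_n$ of $h$. By Gronwall's lemma, the drifts are bounded by $C(1+\sup|G|)$. So $(x^n,V,G)$ is tight, and we may assume that a subsequence converges a.s.\ on another space. For $t>0$, \eqref{one2} bounds the density of $x^n(t)$ on $\{\sup|G|<R\}$ uniformly in $n$, and the bound passes to the limit $x$. Approximating $h$ in $L^1_{\rm loc}$ by continuous functions, we obtain $h_n(x^n(t))\to h(x(t))$ in probability. By dominated convergence $x$ solves \eqref{mild}. The independence of the increments of $V$ from the past also passes to the limit.
\end{remark}

The following lemma is the main estimate. It shows that an increment of length $r$ behaves like a fresh Gaussian variable, even when its starting point and the past up to time $t-r^H$ are known.

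\begin{lemma}\label{two}
Let $x$ have bounded drift. There are $C,r_0>0$ with the following property. Let $r\le r_0$, $\delta=r^H$, $t\in[\delta,T]$ and $D\in\G_{t-\delta}$, and let $\Phi:\R^{2d}\to[0,1]$ be Borel. Put $\Phi_z=\1_D\Phi(x(t),x(t)+r^\gamma z)$. Then
$$\frac1C\,\E\int_{|z|\le1}\Phi_z\,dz-Cr^2\le\E\big[\1_D\Phi(x(t),x(t+r))\big]\le C\,\E\int_{\R^d}\Phi_z\,e^{-|z|^2/C}dz+Cr^2 .$$
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{Removal of the drift at two instants.} Put $t_0=t-\delta$ and
$$\theta(s)=\frac{F(s)}{c_0\Gamma(\alpha)}\Big[(t-s)^{\frac12-H}\1_{[t_0,t)}(s)+(t+r-s)^{\frac12-H}\1_{[t,t+r)}(s)\Big].$$
Then $\int|\theta|^2ds\le C\delta^{2-2H}$. Let $Q$ be the Girsanov measure under which $W^*=W+\int_0^\cdot\theta\,ds$ is a Brownian motion. By the exponential martingale inequality, the event $\{|\log(dQ/d\P)|>1\}$ has probability at most $Ce^{-c\delta^{2H-2}}\le Cr^2$ under both measures. Hence, for every random variable $0\le X\le1$,
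$$\E X\le e\,\E_QX+Cr^2,\qquad \E_QX\le e\,\E X+Cr^2 .$$
So it is enough to prove the lemma under $Q$.

\smallskip\noindent\textbf{Step 2.} \emph{Decomposition.} Define
\begin{gather*}
\xi=c_0\int_{t_0}^t(t-s)^{\gamma-\frac12}dW^*(s),\qquad \eta=\int_{t_0}^tk_r(t-s)dW^*(s),\\
\eta'=c_0\int_t^{t+r}(t+r-s)^{\gamma-\frac12}dW^*(s).
\end{gather*}
Since $\gamma-H=\alpha-1$, the variable $x(t)-\xi$ is $\G_{t_0}$-measurable, and
$$x(t+r)-x(t)=\eta'+\eta+n+w,$$
where
\begin{align*}
n&=\int_{-\infty}^{t_0}k_r(t-s)dW(s)+\psi(t+r)-\psi(t),\\
w&=\frac1{\Gamma(\alpha)}\int_0^t\big[(t+r-s)^{\alpha-1}-(t-s)^{\alpha-1}\big]F(s)ds-\int_{t_0}^tk_r(t-s)\theta(s)ds .
\end{align*}
By \eqref{kr}, $|w|\le Cr^\gamma$.

The variables $\eta,n,w$ are $\G_t$-measurable. Under $Q$, $\eta'$ is independent of $\G_t$ and has density $p_r$. Put $Z=r^{-\gamma}(|\eta|+|n|)$. For each small enough $\lambda>0$, the conditional density $q$ of $r^{-\gamma}(x(t+r)-x(t))$ given $\G_t$ therefore satisfies
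\begin{equation}\label{qz}
c\,e^{-CZ^2}\1_{\{|z|\le1\}}\le q(z)\le Ce^{\lambda Z^2}e^{-\lambda|z|^2/4}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Conditioning on $\G_{t_0}$ and $\xi$.} Under $Q$, the pair $(\xi,\eta)$ is Gaussian with independent coordinates, and is independent of $\G_{t_0}$. Given $\G_{t_0}$ and $\xi$, the variable $\eta$ is Gaussian, with variance at most $Cr^{2\gamma}$ and mean $\bar\eta=\E_Q[\eta\mid\xi]$.

Split the integral $\int_0^\delta k_r(s)s^{\gamma-1/2}ds$ at $\sqrt{r\delta}$, and apply the Cauchy--Schwarz inequality and \eqref{kr} to each part. This gives the first of the bounds
$$\|\bar\eta\|_{L^2(Q)}\le Cr^\gamma\big[(r/\delta)^{\gamma/2}+(r/\delta)^{(1-\gamma)/2}\big],\qquad \|n\|_{L^2(Q)}\le Cr^\gamma(r/\delta)^{1-\gamma}.$$
The second follows from \eqref{kr} and $t\ge\delta$. Both variables are centred Gaussian, and $r/\delta=r^{1-H}$. So the event $\{|\bar\eta|+|n|\le r^\gamma\}$ has $Q$-probability at least $1-Cr^2$.

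This event and the variables $\Phi_z$ are measurable for $\G_{t_0}\vee\sigma(\xi)$. On the event, and for $\lambda$ small, the conditional expectation of $e^{\lambda Z^2}$ given this $\sigma$-field is bounded above. That of $e^{-CZ^2}$ is bounded below by a positive constant. The lemma now follows from \eqref{qz}.
\end{proof}

The last lemma is a variant of the classical predictable criteria for absolute continuity \cite{JS,LS}. We include the proof because the energy
$$\En_t=\iint_{[0,t]^2}\frac{|h(x(s))-h(x(s'))|^2}{|s-s'|^{2H}}\,ds\,ds'$$
may jump to infinity.

\begin{lemma}\label{gir}
\begin{itemize}
\item[(a)] $P\perp P^0$ on $\{\En_T=\infty\}$.
\item[(b)] $P\ll P^0$ on $\{\En_T<\infty\}$.
\item[(c)] Let $O\subset\R^d$ be open. Suppose that, $P$-a.s., $\En_t<\infty$ whenever $x([0,t])\subset O$. Then $P\sim P^0$ on $\{x([0,T])\subset O,\ \En_T<\infty\}$.
\end{itemize}
\end{lemma}

\begin{proof}
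(a) Otherwise some probability $Q$ carried by $\{\En_T=\infty\}$ satisfies $Q\ll P$ and $Q\ll P^0$. Let $V$ and $V^0$ be the Brownian motions attached to $P$ and $P^0$. Since $N^0-N^h=\int_0^\cdot h(x(s))ds$, Lemma \ref{KH}(i) gives, $Q$-a.s.,
$$c_H\int_0^ts^{\frac12-H}d(V^0-V)(s)=\int_0^ts^{\frac12-H}(t-s)^{\frac12-H}h(x(s))\,ds .$$
The right side is locally H\"older on $(0,T]$, of order $\frac32-H>\frac12$. So the $Q$-semimartingale $V^0-V$ has zero quadratic variation. By Lemma \ref{conv}, it equals $\int_0^\cdot\theta\,ds$ with $\theta\in L^2(0,T)$. Then $\int_0^\cdot h(x(s))ds=\int_0^\cdot K_H(\cdot,s)\theta(s)ds$. Lemma \ref{KH}(ii) gives $\En_T<\infty$ $Q$-a.s., a contradiction.

(b), (c) Take $O=\R^d$ in case (b). As long as $\En_t<\infty$, let $\theta$ be given by Lemma \ref{KH}(ii) for $y=h(x(\cdot))$. It is nonanticipating, because $K_H$ is a Volterra kernel. Put $I_t=\int_0^t|\theta|^2ds$ if $\En_t<\infty$, and $I_t=\infty$ otherwise. By Lemma \ref{KH}(ii), $I$ is left-continuous. Let $O_n=\{y:\operatorname{dist}(y,O^c)>1/n\}$, and set
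$$\tau_n=T\wedge\inf\{t: I_t\ge n\text{ or }x(t)\notin O_n\},\qquad D_n=\{I_T<n,\ x([0,T])\subset O_n\}.$$
Since $I_{\tau_n}\le n$, there is $Q_n\sim P$ under which $V+\int_0^{\cdot\wedge\tau_n}\theta\,ds$ is a Brownian motion. The associated fBm equals $N^0$ on $[0,\tau_n]$. Let $\widetilde x$ be the uncontrolled solution driven by it. Then $\widetilde x$ has law $P^0$ under $Q_n$, and $\widetilde x=x$ on $[0,\tau_n]$.

If $x\in D_n$, then $\tau_n=T$ and $\widetilde x=x$. Hence $Q_n\le P^0$ on $D_n$, which proves (b). In case (c), if $x\notin D_n$, then a.s.\ either $x(\tau_n)\notin O_n$ or $I_{\tau_n}=n$. Either alternative forces $\widetilde x\notin D_n$. So $Q_n=P^0$ on $D_n$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By Lemma \ref{gir}, it suffices to show that, under both laws,
\begin{equation}\label{same}
\{\En_T<\infty\}=\{\A_T<\infty\}\quad\text{almost surely.}
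\end{equation}
We may assume that $x$ has bounded drift. Both functionals involve only the values of $h$ within distance $1$ of the path, so we may also assume that the function $h$ appearing in them is bounded.

\smallskip\noindent\textbf{Step 1.} \emph{Decomposition into scales.} With $C$ and $r_0$ from Lemma \ref{two}, put
\begin{align*}
e(t,r)&=|h(x(t+r))-h(x(t))|^2,\\
a^-(t,r)&=\int_{|z|\le1}|h(x(t)+r^\gamma z)-h(x(t))|^2dz,\\
a^+(t,r)&=\int_{\R^d}|h(x(t)+r^\gamma z)-h(x(t))|^2e^{-|z|^2/C}dz .
\end{align*}
For any of these bounded fields $p$, write
$$\langle p\rangle=\int_0^{r_0}\int_0^Tp(t,r)\,r^{-2H}dt\,dr.$$
Pairs with $r>r_0$, or with $t<T<t+r$, contribute a bounded amount, because $H<1$. So $\En_T<\infty$ if and only if $\langle e\rangle<\infty$.

Next, the two functions
$$\int_0^{r_0}r^{-2H-\gamma d}\1_{\{|y|\le r^\gamma\}}dr,\qquad \int_0^{r_0}r^{-2H-\gamma d}e^{-|y|^2/(Cr^{2\gamma})}dr$$
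are at most a multiple of $|y|^{-d-2\nu}$, and are comparable to it near $y=0$. So the conditions $\A_T<\infty$, $\langle a^-\rangle<\infty$ and $\langle a^+\rangle<\infty$ are equivalent.

\smallskip\noindent\textbf{Step 2.} \emph{Comparison.} Let $(p,q)$ be $(a^+,e)$ or $(e,a^-)$. We show that $\langle p\rangle<\infty$ implies $\langle q\rangle<\infty$ almost surely. By Lemma \ref{two},
\begin{equation}\label{pq}
\E[\1_Dq(t,r)]\le C\,\E[\1_Dp(t,r)]+Cr^2,\qquad t\ge r^H,\quad D\in\G_{t-r^H}.
\end{equation}
Let $U(v)$ be the part of the integral $\langle p\rangle$ over $\{t+r<v\}$. The process $U$ is adapted, nondecreasing and left-continuous. Fix $n$, and put $D_v=\{U(v)\le n\}\in\G_v$ and $\tau=\sup\{v:U(v)\le n\}$. Then $U(\tau)\le n$.

On $D_{t-r^H}$, either $t+r<\tau$, or $t$ lies in $[\tau-r,\tau+r^H]$. Hence
$$\int_0^{r_0}\int_{r^H}^T\1_{D_{t-r^H}}\,p(t,r)\,r^{-2H}dt\,dr\le n+C\int_0^{r_0}r^{-H}dr .$$
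The right side is a finite constant. By \eqref{pq}, the same integral with $q$ in place of $p$ has finite expectation. On $\{\langle p\rangle\le n\}$ all the indicators equal $1$, and the region $t<r^H$ contributes a bounded amount. So $\langle q\rangle<\infty$ a.s.\ on this event. Letting $n\to\infty$ proves \eqref{same}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Write $\Lambda=\Lambda_h$, and let $\tau$ be the hitting time of $\Sigma$. In Steps 1--3, $x$ is a process with bounded drift.

\smallskip\noindent\textbf{Step 1.} \emph{$\A_t<\infty$ for all $t\le T$ with $t<\tau$.} If $K$ is compact and disjoint from $\Sigma$, then by \eqref{one2}
$$\E\int_0^T(\Lambda\1_K)(x(t))dt\le C\int_K\Lambda(y)dy\int_0^Tt^{-\gamma d}dt<\infty .$$
It remains to exhaust $\Sigma^c$ by compact sets.

\smallskip\noindent\textbf{Step 2.} \emph{$\P(\tau=T)=0$.} Let $S_\varepsilon=\{|y|<R:\ 0<\operatorname{dist}(y,\Sigma)<\varepsilon\}$. By continuity of paths, Fatou's lemma and \eqref{one2},
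$$\P(\tau=T,\ |x(T)|<R)\le\liminf_{t\uparrow T}\P(x(t)\in S_\varepsilon)\le C|S_\varepsilon|.$$
The right side tends to $0$ with $\varepsilon$.

\smallskip\noindent\textbf{Step 3.} \emph{$\A_T=\infty$ a.s.\ on $\{\tau<T\}$.} We work on this event. Fix $K$, and call $\delta=2^{-j}$ \emph{good} if $\int_{\delta/2}^\delta|m(\tau,r)|^2dr\le K\delta^{1+2\gamma}$. This is a $\G_\tau$-measurable property. Let $\mathbb B$ be the ball of centre $x(\tau)$ and radius $\delta^\gamma$, and set
$$S_n=\int_0^\delta\big((\Lambda\wedge n)\1_{\mathbb B}\big)(x(\tau+r))\,dr,\qquad\lambda_n=\int_{\mathbb B}(\Lambda\wedge n)\,dy .$$
Since $x(\tau)\in\Sigma$, we have $\lambda_n\to\infty$.

If $\delta$ is good, then $|m(\tau,r)|\le2\sqrt K\delta^\gamma$ for all $r$ in a subset of $[\delta/2,\delta]$ of measure at least $\delta/4$. For such $r$, and $\delta$ small in terms of $K$, \eqref{one2} bounds the conditional density of $x(\tau+r)$ below by $c_K\delta^{-\gamma d}$ on $\mathbb B$. Using also the upper bound in \eqref{one2} twice, we get
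$$\E[S_n\mid\G_\tau]\ge c_K\lambda_n\delta^{1-\gamma d},\qquad \E[S_n^2\mid\G_\tau]\le C\lambda_n^2\delta^{2-2\gamma d}.$$
Let $\Omega_\delta=\{\int_\tau^{\tau+\delta}\Lambda(x(t))dt=\infty\}$. By the Paley--Zygmund inequality, letting $n\to\infty$, we have $\P(\Omega_\delta\mid\G_\tau)\ge\pi_K>0$ whenever $\delta$ is good and small.

As $\delta\downarrow0$, the events $\Omega_\delta$ decrease to an event $\Omega_0\in\G_{\tau+}=\G_\tau$. Where infinitely many $\delta$ are good, $\1_{\Omega_0}=\P(\Omega_0\mid\G_\tau)\ge\pi_K$, so $\Omega_0$ occurs. By Lemma \ref{slow}, this is almost surely the case for some integer $K$.

\smallskip\noindent\textbf{Step 4.} \emph{The decomposition.} By Steps 1--3, $\{\A_T<\infty\}=\{\tau>T\}$ a.s.\ under both laws. Singularity on $\{\tau\le T\}$ follows from Theorem \ref{th1}. Step 1 and \eqref{same}, applied at $T$ and at all rational times, give the hypothesis of Lemma \ref{gir}(c) with $O=\Sigma^c$. Hence $P\sim P^0$ on $\{\tau>T\}$.

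If $\varphi(0)\in\Sigma$, this set is empty. Otherwise it is open and nonempty, so it has positive $P^0$-measure. This proves the criterion for singularity. If $\Sigma=\emptyset$, the laws are equivalent. If $\Sigma\ne\emptyset$, they are not, by Theorem \ref{th1} and case (a) of the next lemma.
\end{proof}

\begin{lemma}\label{pos}
Let $\Lambda:\R^d\to[0,\infty]$ be Borel, and assume one of the following.
\begin{itemize}
\item[(a)] $\gamma d<1$ and $\Lambda$ is not locally integrable.
\item[(b)] In some unit cube, the segments parallel to some coordinate axis on which $\Lambda$ has infinite integral form a set of positive $(d-1)$-dimensional measure.
\end{itemize}
Then $\int_0^T\Lambda(x(t))dt=\infty$ with positive probability under every solution law.
\end{lemma}

\begin{proof}
We claim that for every small $\delta$ there are a point $y$, in a bounded set independent of $\delta$, and functions $0\le\chi_n\le\Lambda/n$, vanishing outside the ball of centre $y$ and radius $\delta^\gamma$, such that
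\begin{equation}\label{chi}
\int\chi_n\ge c\,\delta^{\gamma d},\qquad\int_0^\delta\|p_r*\chi_n\|_\infty dr\le C\delta^{1-\gamma}.
\end{equation}
In case (a), take a point $y$ near which $\Lambda$ is not integrable. Normalize a high truncation of $\Lambda$ on the ball to have integral $\delta^{\gamma d}$.

In case (b), divide the cube into at most $C\delta^{-\gamma d}$ equal subcubes of diameter at most $\delta^\gamma$. In one of them, the segments with infinite integral have measure at least $c\delta^{\gamma d}$. On each such segment, truncate $\Lambda$ at the first integer level for which its integral is at least $n$, and normalize this integral to $1$. Put $\chi_n=0$ elsewhere. Then $\|p_r*\chi_n\|_\infty\le Cr^{-\gamma}$, and the claim follows.

Choose $R$, independent of $\delta$, with $R>|\varphi(0)|+|y-\varphi(0)|+1$. Let $M$ bound the drift as long as $\sup|x|\le R$. Let $\zeta$ be a smooth path that vanishes near $0$, equals $y-\varphi(0)$ on $[\delta/2,\delta]$, and satisfies $|\zeta|\le|y-\varphi(0)|$. A Cameron--Martin shift of $W$ gives $Q\sim\P$ under which $x^M-\zeta$ is a process with bounded drift on $[0,\delta]$.

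Put $S_n=\int_{\delta/2}^\delta\chi_n(x^M(t))dt$. For a suitable $K$ and all $t\le\delta$, we have $|m(0,t)|\le K\delta^\gamma$ with probability at least $\frac12$. So Lemma \ref{one} and \eqref{chi} give, for small $\delta$,
$$\E_QS_n\ge c\delta,\qquad\E_QS_n^2\le C\delta^{1-\gamma}\E_QS_n<\infty.$$
By the Paley--Zygmund inequality, $Q(S_n\ge c\delta/2)\ge c\delta^\gamma$. Since $\Lambda\ge n\chi_n$ for every $n$,
$$Q\Big(\int_0^\delta\Lambda(x^M(t))dt=\infty\Big)\ge c\delta^\gamma .$$
On the other hand, $x=x^M$ on $[0,\delta]$ unless $\sup_{[0,\delta]}|x^M-\zeta-\varphi(0)|\ge1$. By self-similarity of $G$ and Chebyshev's inequality, this has $Q$-probability at most $C\delta^{2\gamma}$. Taking $\delta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
\textbf{Step 1.} \emph{Parts (i) and (ii).} In (i), $\nu<1$ and $\Lambda_h$ is locally bounded, so Theorem \ref{th1} applies. If $h$ is a.e.\ constant, then $\Lambda_h=0$ a.e., and $\A_T=0$ a.s.\ by Lemma \ref{one}.

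Now let $\nu\ge1$. Take $y,y'$ with $\rho=|y-y'|\le1$. Comparing $h(y)$ and $h(y')$ with the values of $h$ on the ball with diameter $[y,y']$, we get
$$|h(y)-h(y')|^2\le C\rho^{-d}\int_{|z|\le\rho}\big(|h(y+z)-h(y)|^2+|h(y'+z)-h(y')|^2\big)dz .$$
Integrating over a segment $I$ of length $1$, with respect to arc length, gives
$$\iint_{I^2}\frac{|h(y)-h(y')|^2}{|y-y'|^{1+2\nu}}\le C\int_I\Lambda_h .$$
By Lemma \ref{brezis}, $h$ is a.e.\ constant on $I$ whenever the right side is finite. So if (b) of Lemma \ref{pos} fails for $\Lambda_h$, all distributional partial derivatives of $h$ vanish. For a nonconstant $h$, the event $\{\A_T=\infty\}$ therefore has positive probability under both laws. Theorem \ref{th1} then gives (ii).

\smallskip\noindent\textbf{Step 2.} \emph{The estimator for (iii).} Here $\gamma<\frac12$. Put $b(y)=Ay+h(y)$ and
$$X=J^{1-\alpha}[x-x(0)]=B^H+\int_0^\cdot\big[b(x(s))+w(s)\big]ds,\qquad w=f+J^{1-\alpha}\dot g .$$
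The path $w$ is H\"older of some order greater than $\gamma$, since $1-\alpha\ge\frac12$. Write $\Delta_rX(t)=X(t+2r)-2X(t+r)+X(t)$, and set
$$U_r=r^{-H}\Delta_rB^H,\qquad Y_r(t)=r^{-1-\gamma}\int_t^{t+r}\big[\widetilde G(s+r)-\widetilde G(s)\big]ds .$$
The pair $(U_r(r\,\cdot),Y_r(r\,\cdot))$ is stationary and Gaussian, and its law does not depend on $r$. Each coordinate of $U_1$ has spectral density $S(\omega)=c|1-e^{i\omega}|^4|\omega|^{-1-2H}$. Comparing the kernels of $B^H$ and $\widetilde G$, we see that $Y_1$ is obtained from $U_1$ by the multiplier $(i\omega)^{-\alpha}$. Thus $\E[U_1(\ell)U_1(0)^\top]=\varrho(\ell)I$ for a known function $\varrho$, and $\E[Y_1(\ell)U_1(0)^\top]=\beta(\ell)I$ with
$$\beta(\ell)=2\int_0^\infty\cos\Big(\ell\omega-\frac{\pi\alpha}2\Big)\omega^{-\alpha}S(\omega)d\omega .$$
The function $\beta$ is $C^1$, with $\beta(0)>0$ and $\beta'(0)>0$. Fix $\ell>0$ such that $\beta(\ell)>\beta(-\ell)>0$. The linear map $\mathcal L(D)=\beta(\ell)D+\beta(-\ell)D^\top$ on matrices is then invertible.

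For $0<t_1<t_2<T$ and $r=2^{-j}$, define
$$\Theta_j=r^{-\alpha}\int_{t_1}^{t_2}\big[r^{-2H}\Delta_rX(t+\ell r)\,\Delta_rX(t)^\top-\varrho(\ell)I\big]dt,$$
with $\Theta_j=0$ if $t_2+(2+\ell)r>T$. We shall prove that, almost surely,
\begin{equation}\label{est}
\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Theta_j=\mathcal L\int_{t_1}^{t_2}Db(x(t))\,dt .
\end{equation}
Since $Db(x(\cdot))$ is continuous, \eqref{est} for rational $t_1,t_2$ proves (iii).

\smallskip\noindent\textbf{Step 3.} \emph{The terms containing the drift.} For $r=1$, the processes $U_r$, $Y_r$ and $r^{-\gamma}[\widetilde G(\cdot+r)-\widetilde G]$ have bounded and integrable spectral densities. So their covariance and cross-covariance functions are square integrable. By Wick's formula and scaling, the integral over a fixed interval of a product of two of their coordinates, with or without the shift $\ell r$, has variance $O(r)$. It therefore converges a.s.\ to its mean along $r=2^{-j}$. In particular the $L^2(dt)$ norms stay bounded. By approximation with step functions, the convergence persists after inserting any continuous weight, even a random one.

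The path $x-\widetilde G$ is $\alpha$-H\"older away from $0$, and $b$ is $C^1$. Since $1+\gamma-H=\alpha$, it follows that
$$r^{-H}\Delta_rX(t)=U_r(t)+r^\alpha\big[Db(x(t))Y_r(t)+\varepsilon_r(t)\big],$$
where $\varepsilon_r\to0$ in $L^2_{\rm loc}(0,T)$ a.s.\ along $r=2^{-j}$. Expanding the product, we obtain
$$\Theta_j=\Xi_j+\mathcal L\int_{t_1}^{t_2}Db(x(t))dt+o(1),\quad \Xi_j=r^{-\alpha}\int_{t_1}^{t_2}\big[U_r(t+\ell r)U_r(t)^\top-\varrho(\ell)I\big]dt .$$

\smallskip\noindent\textbf{Step 4.} \emph{The noise term.} Let $r'=2^{-k}\le r=2^{-j}$, and let $R$ be the cross-covariance function of a coordinate of $U_r$ and the same coordinate of $U_{r'}$. By Plancherel's theorem and the bound $|1-e^{ir'\omega}|^4\le C|r'\omega|^3$,
$$\|R\|_{L^2}^2\le C(rr')^{-2H}r'^3\int_0^\infty(1\wedge r\omega)^4\omega^{1-4H}d\omega=Cr'(r'/r)^{2-2H}\le Cr'.$$
By Wick's formula, the covariances between entries of $\Xi_j$ and $\Xi_k$ are at most $C(rr')^{-\alpha}r'$ in absolute value. As $\alpha\le\frac12$, this is at most $C2^{-|j-k|/2}$. So $n^{-1}\sum_{j\le n}\Xi_j$ has variance $O(1/n)$. It belongs to the second Wiener chaos, so its fourth moment is $O(n^{-2})$, and it tends to $0$ almost surely. This proves \eqref{est}.
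\end{proof}

\section{Examples}

\subsection*{Relay feedback}
Let $d=1$, $\varphi(0)=0$ and $h(y)=-\operatorname{sign}y$. A jump has finite energy of order $\nu$ exactly when $\nu<\frac12$, that is, when $\alpha>H$. By Theorem \ref{th2}, the controlled and uncontrolled laws are equivalent if $\alpha>H$, and singular if $\alpha\le H$.

\subsection*{H\"older feedback}
Let $d=\alpha=1$, so that $\nu=1-\frac1{2H}$ is the exponent of \cite{NO}. The function $h(y)=\sum_{j\ge0}2^{-j\nu}\cos(2^jy)$ is $\nu$-H\"older. Its Fourier coefficients show that it is not in $W^{\nu,2}_{\rm loc}(\R)$. Since $h$ is periodic and $h(y)-2^{-j\nu}h(2^jy)$ is smooth for every $j$, it is not in $W^{\nu,2}$ on any interval. Thus $\Sigma=\R$ and the laws are singular. So the H\"older condition of \cite{NO} for equivalence fails at its endpoint.

\subsection*{The fractional heat equation}
Consider the example of \cite{La}, without delay terms and with a distributed feedback:
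\begin{equation}\label{heat}
\left\{\begin{aligned}
&d\big[J^{1-\alpha}v(t,\xi)\big]=\big[\partial_\xi^2v(t,\xi)+h(v(t,\xi))\big]dt+dB^H(t,\xi),\qquad 0<\xi<1,\\
&v(t,0)=v(t,1)=0,\qquad v(0,\xi)=0 .
\end{aligned}\right.
\end{equation}
Here $B^H=\sum_n\beta_n^He_n$ is a cylindrical fBm and $e_n(\xi)=\sqrt2\sin(n\pi\xi)$. Let $P$ be the law of the mild solution on $[0,T]$, and let $P^0$ be its law for $h=0$.

\begin{proposition}
Let $\frac12<H<1$ and $\frac43(1-H)<\alpha\le1$. Let $h\in C^1(\R)$ have bounded derivative.
\begin{itemize}
\item[(i)] If $\alpha>\frac23$, then $P\sim P^0$.
\item[(ii)] If $\alpha\le\frac23$, then $P\ll P^0$ on $\{h'(v)\equiv0\}$, and $P\perp P^0$ on its complement. In particular, $P\perp P^0$ if $h'(0)\ne0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\gamma'=\gamma-\frac\alpha4>0$, and note that $\gamma'>H-\frac12$ exactly when $\alpha>\frac23$. Define $R(t)e_n=\rho_n(t)e_n$, where $\rho_n(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\pi^2n^2t^\alpha)$. The mild equation is
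$$v(t)=O(t)+\int_0^tR(t-s)h(v(s))ds,\qquad O(t)=\int_0^tR(t-s)dB^H(s).$$
The Mittag-Leffler bounds \cite[Theorem 1.6]{Po} give
$$|\rho_n(t)|+t|\rho_n'(t)|\le\frac{Ct^{\alpha-1}}{1+n^2t^\alpha},\qquad\text{so}\qquad\|R(t)\|_{HS}+t\|R'(t)\|_{HS}\le Ct^{\frac{3\alpha}4-1}.$$
By the $L^{1/H}$ inequality, $\E|O(t,\xi)-O(t',\xi)|^2\le C|t-t'|^{2\gamma'}$. Likewise, the $n$-th mode of $O$ has variance at most $Cn^{-4\gamma/\alpha}$, where $4\gamma/\alpha>1$. So $O$ is jointly continuous by Kolmogorov's criterion. The operator $t^{1-\alpha}R(t)$ is a mixture of heat semigroup operators, so Picard iteration gives a unique continuous solution $v$. Moreover, $v-O$ is H\"older in time, with values in $L^2(0,1)$, of every order less than $\alpha$.

Lemma \ref{gir}, with part (c) for the whole space, holds for \eqref{heat} when $|\cdot|$ in $\En_T$ is the norm of $L^2(0,1)$. Indeed, each $\beta_n^H$ is a functional of $v$, and the uncontrolled equation is solved mode by mode. Lemma \ref{conv} allows countably many components. Lemma \ref{KH}(ii) can be summed over the modes, because it comes from an isomorphism of Hilbert spaces.

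If $\alpha>\frac23$, the bounds above give $\En_T<\infty$ a.s.\ under both laws, which proves (i).

Let $\alpha\le\frac23$. If $h'(v)\equiv0$, then $h(v)$ is constant and $\En_T=0$. Otherwise $h$ is bi-Lipschitz on the image under $v$ of some rational rectangle $I\times I'$. As $1+2\gamma'\le2H$ and $\gamma'<\alpha$, finiteness of $\En_T$ would then imply
\begin{equation}\label{semi}
\iint_{I^2}\frac{\|O(t)-O(t')\|^2_{L^2(I')}}{|t-t'|^{1+2\gamma'}}\,dt\,dt'<\infty .
\end{equation}
We have $\rho_n(s)\ge cs^{\alpha-1}$ when $n^2s^\alpha\le c$, and $\inf_n\|e_n\|_{L^2(I')}>0$. Keep only the increments of $W$ after time $t$ in \eqref{MvN}. For small $r$, this gives
$$\E\|O(t+r)-O(t)\|_{L^2(I')}^2\ge c\sum_{n^2r^\alpha\le c}\int_0^r\big(J^{H-\frac12}\rho_n(s)\big)^2ds\ge c\,r^{2\gamma-\frac\alpha2}=c\,r^{2\gamma'}.$$
So the squared Gaussian seminorm in \eqref{semi} has infinite expectation. By the Gaussian zero--one law and Fernique's theorem, it is a.s.\ infinite. Hence $\En_T=\infty$ a.s.\ on $\{h'(v)\not\equiv0\}$ under both laws, and (ii) follows.
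\end{proof}

\end{document}
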